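\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}

\title{The Size of a Free Lunch in Human-AI Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule for combining calibrated predictions into a binary classification is \emph{reliable} if it never does worse than the worst agent. We ask by how much such a rule can beat the \emph{best} agent, when predictions are independent given the label and no agent is ever certain or exactly indifferent. If the best agent has error $e$, we show that a reliable rule can bring the error arbitrarily close to $e^2/(1-e)$, and never below it. More precisely, each agent's error splits into three explicit parts, and the optimal error of a large team of unequal accuracy is obtained by minimizing each part separately over the team. The optimal rules use no training data, but they must randomize: we show that reliable deterministic rules defer to a fixed agent even under independence. With randomization, seven agents suffice to beat the best agent, and two do not.
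\end{abstract}

\section{Introduction}

A team of people and algorithms would like to be more accurate than its best member, a goal known as \emph{complementarity}. It would also like some insurance in case it has misjudged its members. \citet{peng} proposed a very mild form of insurance: a collaboration strategy is \emph{reliable} if it is never less accurate than the least accurate agent. For calibrated agents and binary labels, they proved that a reliable deterministic strategy must follow one fixed agent, unless someone predicts exactly $0$ or $1$. As a way around this No Free Lunch theorem they pointed to independence, the assumption behind Condorcet's jury theorem.

This paper asks how large a free lunch can be. We give the team favorable conditions: predictions are independent given the label, the strategy may toss coins, and there can be as many agents as we like. We insist on reliability across all such settings, whatever the base rate and whatever the agents' abilities. \emph{By how much can the team then beat its best member?}

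Two answers suggest themselves. The jury theorem suggests that the error can be driven to zero, and the No Free Lunch theorem suggests that it cannot be reduced at all. Neither is right. Call a setting \emph{regular} if the predictions are independent given the label and take finitely many values, none equal to $0$, $\half$ or $1$.

\begin{theorem}\label{thm:size}
Fix $e\in(0,\half)$. Consider all numbers of agents, all strategies that are reliable under independence, and all regular settings in which the best agent has error $e$. The infimum of the strategy's error is exactly
\[
\frac{e^2}{1-e}.
\]
Consequently, the supremum of the gain in accuracy over the best agent is $3-2\sqrt2\approx0.17$.
\end{theorem}

A reliable team can thus roughly square its error, and no amount of further independent evidence takes it further. Theorem~\ref{thm:size} follows from a formula for the optimal error of a large team of any given composition (Theorem~\ref{thm:main}). For an illustration, take balanced classes and agents who see the label through symmetric noise. A large group of $90\%$-accurate agents can reliably achieve only $90\%$. After adding a large group of $51\%$-accurate agents, the team can reliably achieve about $97\%$.

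The coins are essential. We show that a deterministic strategy that is reliable under independence still has to defer to a single agent (Theorem~\ref{thm:small}). Apart from the treatment of ties, the theorem of Peng et al.\ therefore survives the independence assumption.

The lower bound (Section~\ref{sec:lower}) comes from an ambiguity. Whatever pattern of predictions appears on the negative cases of one task, nearly the same pattern appears on the positive cases of another task, in which positives are rare. Reliability on the second task forces mistakes on the first. The matching strategy (Section~\ref{sec:upper}) starts from deferral to a random agent. When accuracies differ, this has a margin over the worst agent, and the strategy stakes that margin on a guess of the label. The difficulty is that the margin is unknown and may be zero, so the stake must shrink with it exactly, and not just up to sampling error.

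\section{A Free Lunch Theorem}\label{sec:results}

A \textbf{setting} $S$ is a joint distribution of a label $Y\in\{0,1\}$ and predictions $P_1,\dots,P_n\in[0,1]$ that are calibrated: $\EE[Y\mid P_i]=P_i$. It is \textbf{independent} if the $P_i$ are mutually independent given $Y$. It is \textbf{regular} if, in addition, each $P_i$ takes finitely many values, all in $I:=(0,1)\setminus\{\half\}$.

A \textbf{strategy} is a Borel function $\CC:[0,1]^n\to[0,1]$, giving the probability of outputting $1$. It is \textbf{deterministic} if its values lie in $\{0,1\}$. With $m_i:=\min\{P_i,1-P_i\}$, the errors of the strategy and of agent $i$ are
\[
\err_\CC(S)=\EE\,|Y-\CC(P_1,\dots,P_n)|,\qquad \err_i(S)=\EE\,m_i .
\]

\begin{definition}
A strategy is \textbf{reliable under independence} if $\err_\CC(S)\le\max_i\err_i(S)$ for every independent setting $S$, regular or not. From now on we shorten this to \textbf{reliable}.
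\end{definition}

To split an agent's error into parts, write $r(p)=p/(1-p)$ and define continuous functions on $[0,1]$ by
\[
\varphi(p)=\max\{0,\,1-1/r(p)\},\qquad \psi(p)=\max\{0,\,1-r(p)\}=\varphi(1-p).
\]

\begin{definition}
The three \textbf{parts} of agent $i$'s error are
\[
\alpha_i=\EE\Big[\frac{m_i^2}{1-m_i}\Big],\qquad
\beta_i=\EE[Y\psi(P_i)],\qquad
\gamma_i=\EE[(1-Y)\varphi(P_i)].
\]
\end{definition}

Imagine that agent $i$ marks her classification as \emph{tentative} with probability $m_i/(1-m_i)$, the odds that it is wrong, and as \emph{firm} otherwise. Then $\alpha_i$ is the probability of a tentative mistake, $\beta_i$ that of a firm false negative, and $\gamma_i$ that of a firm false positive. In particular, $\err_i=\alpha_i+\beta_i+\gamma_i$.

For a regular setting $S$ with $g$ agents, let $S^N$ be the setting with $g$ groups of $N$ agents, all independent given $Y$, in which each member of group $j$ has the same joint law with $Y$ as agent $j$ of $S$. Call $S$ \textbf{generic} if none of the three lists
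\[
\big(\err_j\big)_{j\in[g]},\qquad \big(\EE[r(P_j)\mid Y=1]\big)_{j\in[g]},\qquad \big(\EE[1/r(P_j)\mid Y=0]\big)_{j\in[g]}
\]
is constant. For a probability vector $\lambda$ on the agents of $S$, put
\[
L_\lambda(S)=\sum_j\lambda_j\alpha_j+\min_j\beta_j+\min_j\gamma_j .
\]

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every reliable $\CC$ there is a probability vector $\lambda$ such that $\err_\CC(S)\ge L_\lambda(S)$ for all regular $S$.
\item[(ii)] For every $g$ and every strictly positive probability vector $\lambda$ on $[g]$, there are reliable strategies $\CC_N$ for $gN$ agents such that $\err_{\CC_N}(S^N)\to L_\lambda(S)$ for all generic regular $S$ with $g$ agents.
\item[(iii)] Let $S$ be any regular setting, and let $\opt_N(S)$ be the infimum of $\err_\CC(S^N)$ over reliable $\CC$. If the agents' errors are not all equal, then
\[
\lim_{N\to\infty}\opt_N(S)=\min_j\alpha_j+\min_j\beta_j+\min_j\gamma_j .
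\]
If they all equal $e$, then $\opt_N(S)=e$ for every $N$.
\end{enumerate}
\end{theorem}

The strategies in (ii) do not depend on $S$. They automatically match the group with the fewest firm false negatives and the group with the fewest firm false positives. For tentative mistakes they must commit to weights $\lambda$ in advance, and by (i) so must every reliable strategy. They remain reliable when the weights are badly chosen, and when the members of a group are not alike.

Our last result concerns what is needed for any gain at all.

\begin{theorem}\label{thm:small}
\leavevmode
\begin{enumerate}
\item[(i)] If $\CC$ is reliable and deterministic, there is an agent $k$ such that $\CC(p)=\one\{p_k>\half\}$ for all $p\in(0,1)^n$ with $p_k\ne\half$.
\item[(ii)] A reliable strategy for two agents coincides on $I^2$ with deferral to an agent drawn from a fixed distribution.
\item[(iii)] There is a reliable strategy for seven agents that is strictly more accurate than all seven in some regular setting.
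\end{enumerate}
\end{theorem}

The values excluded from regular settings allow gains of a simpler kind. A certain agent can always be followed, as Peng et al.\ observe. Under independence, ties can also be broken at no risk. If we follow agent $1$, but follow agent $2$ when $P_1=\half$, the error is
\[
\err_1-\half\Pr[P_1=\half]\,\big(\Pr[P_2>\half\mid Y=1]-\Pr[P_2>\half\mid Y=0]\big)\le\err_1,
\]
by \eqref{eq:dom} below. So the requirement in their theorem that ties be broken in a constant way has no counterpart in Theorem~\ref{thm:small}(i).

\section{Implications for Human-AI Collaboration}

\subsection{Earlier Guarantees}

\paragraph{Arbitrary Dependence.}
The model and the worst-agent benchmark are due to \citet{peng}. Their proof builds one bad setting for each agent and mixes these settings. Mixing destroys conditional independence, so Theorem~\ref{thm:small}(i) needs a different argument. Deferral also appears as a robustly optimal rule when the correlation between agents is adversarial, either to the best source \citep{deoliveira} or to a random one \citep{dictator}.

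\paragraph{Independence with an Unknown Base Rate.}
If the base rate is known, Bayes' rule combines independent predictions optimally \citep{bordley}. If it is not, even a very large crowd need not reveal the label \citep{prelec,abs}. Our lower bound shares with these works the idea of confusing tasks with different base rates. \citet{abs}, \citet{pan} and \citet{chen} measure a rule by its worst-case regret against an observer who knows the setting. We instead impose reliability and determine what can be achieved in each setting. The constant $3-2\sqrt2$ occurs in \citet{pan} for a different quantity, the minimax regret with two identically distributed experts.

\paragraph{Additional Knowledge.}
Recent positive results use more than a single vector of predictions. \citet{guolimu} show that one can improve on the best calibrated expert when the joint distribution of predictions is known or learned over many rounds. \citet{guowuyiu} study complementarity within a Gaussian signal detection model. Our strategies use neither a history nor a parametric model.

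\subsection{Designing Teams}

Independence does not by itself make voting safe. By Theorem~\ref{thm:small}(i), majority vote and rounding the average prediction are each sometimes worse than every agent, even for independent agents. The jury theorem assumes that each juror is more likely right than wrong under each label, and calibration does not imply this.

The value of a new group of agents is also not determined by its accuracy. Agents whose predictions stay near $\half$ are poor classifiers, but they make almost no firm mistakes, and a reliable team can inherit this property. With balanced classes and symmetric noise of rate $e_j$,
\begin{equation}\label{eq:symmetric}
\alpha_j=\frac{e_j^2}{1-e_j},\qquad \beta_j=\gamma_j=\frac{e_j(1-2e_j)}{2(1-e_j)}.
\end{equation}
Taking $e_1=0.1$ and $e_2=0.49$ gives an optimal error of about $0.011+0.019=0.03$, the example from the introduction. Such gains are unavailable to one person working with one algorithm, by Theorem~\ref{thm:small}(ii). Our optimal strategies need very large teams, and are meant to locate the limit rather than to be deployed.

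\section{Proofs}

After some preliminaries, we derive two inequalities that every reliable strategy satisfies. These give all of the negative results. We then construct strategies that meet them in the limit, and finish with the example for seven agents.

\subsection{Preliminaries}

\paragraph{Conditional Laws.}
Write $w(f)$ for the mean of $f$ under a law $w$. For a tuple of laws $w=(w_1,\dots,w_n)$ and a function $F$ of $n$ predictions, write $F(w)$ for the mean of $F$ under the product law. This is affine in each $w_i$. Let $h_+(p)=\one\{p>\half\}$ and $h_-(p)=\one\{p<\half\}$. Then $\varphi\le h_+\le1-\psi$, and on $(0,1)$ we have $h_+-\varphi=h_+/r$ and $h_--\psi=h_-r$.

Consider an independent setting with base rate $\mu=\Pr[Y=1]$. If $\mu\in\{0,1\}$, all agents predict $\mu$, and every strategy we construct is then correct. So assume $0<\mu<1$, and let $u_i$ and $v_i$ be the laws of $P_i$ given $Y=1$ and $Y=0$. Calibration says that
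\begin{equation}\label{eq:cal}
\mu\,u_i(f)=\EE[P_if(P_i)],\qquad (1-\mu)\,v_i(f)=\EE[(1-P_i)f(P_i)].
\end{equation}
Conversely, any laws for the $P_i$ with common mean $\mu$ define an independent setting through \eqref{eq:cal}. Since $p\varphi(p)=p-\min\{p,1-p\}$, and symmetrically for $\psi$,
\begin{equation}\label{eq:agent}
\err_i=\mu\,(1-u_i(\varphi))=(1-\mu)(1-v_i(\psi)).
\end{equation}
For a strategy we have
\begin{equation}\label{eq:team}
\err_\CC=\mu\,(1-\CC(u))+(1-\mu)\,\CC(v).
\end{equation}
Finally, $u_i$ stochastically dominates $v_i$, because for bounded nondecreasing $f$,
\begin{equation}\label{eq:dom}
\mu(1-\mu)\big(u_i(f)-v_i(f)\big)=\EE[(P_i-\mu)f(P_i)]\ge0.
\end{equation}

\paragraph{Settings with Rare Positives.}
Any tuple of laws can approximately describe the positive cases of some task.

\begin{lemma}\label{lem:rare}
Let $w_1,\dots,w_n$ be finitely supported laws on $(0,1)$, and define $a_t$ by $r(a_t)=t^2$. For all small $t>0$ there is an independent setting with $\mu/(1-\mu)=t$ in which
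\[
u_i=(1-\theta_i)w_i+\theta_i\delta_{a_t},\qquad v_i(\{p\})=t(1-\theta_i)\frac{w_i(\{p\})}{r(p)}\quad(p\ne a_t),
\]
where $\theta_i=O(t)$. It is regular if all $w_i$ are supported in $I$.
\end{lemma}

\begin{proof}
Let $W_i=w_i(1/r)$ and $\theta_i=(t-t^2W_i)/(1-t^2W_i)$, which lies in $(0,1)$ for small $t$. Then $u_i(1/r)=1/t$. Hence $v_i(\{p\}):=t\,u_i(\{p\})/r(p)$ defines a probability law. The odds of $Y=1$ given $P_i=p$ are $t\,u_i(\{p\})/v_i(\{p\})=r(p)$, so each agent is calibrated.
\end{proof}

\subsection{Limits on Reliable Strategies}\label{sec:lower}

\begin{proposition}\label{prop:key}
If $\CC$ is reliable, there is a probability vector $\lambda$ such that, for all finitely supported laws $w_1,\dots,w_n$ on $(0,1)$,
\begin{align}
\CC(w)&\ge\sum_i\lambda_i\,w_i(h_+-\varphi)+\min_i w_i(\varphi),\label{eq:key1}\\
1-\CC(w)&\ge\sum_i\lambda_i\,w_i(h_--\psi)+\min_i w_i(\psi).\label{eq:key2}
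\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: lone dissenters must be heard.}
Fix $a\in(0,\half)$. Reliability in the setting where everyone always predicts $a$ gives $\CC(a,\dots,a)=0$. Let $c_i^a(p)$ be the value of $\CC$ when agent $i$ predicts $p$ and all others predict $a$. Put $\lambda_i^a=\inf_{1/2<p<1}c_i^a(p)$. We claim that $\sum_i\lambda_i^a\ge1$.

Take any $p_1,\dots,p_n\in(\half,1)$ and a small $\epsilon>0$. Let $P_i$ equal $p_i$ with probability $\pi_i=\epsilon/(2p_i-1)$, equal $a/2$ with probability $2\pi_i(p_i-a)/a$, and equal $a$ otherwise. Each $P_i$ has mean $a$, so this defines an independent setting with $\mu=a$. In it, $\err_i=a-\epsilon$ for all $i$. Under either label, two or more agents depart from $a$ with probability $O(\epsilon^2)$. By reliability, \eqref{eq:cal} and \eqref{eq:team},
\[
\epsilon\le a-\err_\CC=\sum_i\sum_{q\in\{p_i,\,a/2\}}\Pr[P_i=q]\,(2q-1)\,c_i^a(q)+O(\epsilon^2)\le\epsilon\sum_ic_i^a(p_i)+O(\epsilon^2).
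\]
Letting $\epsilon\to0$ and taking the infimum over each $p_i$ proves the claim.

\emph{Step 2: the resulting false alarms must be paid for.}
Choose a sequence $t\to0$ along which $\lambda^{a_t}$ converges to some $\lambda\in[0,1]^n$. Then $\sum_i\lambda_i\ge1$. Given $w$, apply reliability to the setting of Lemma~\ref{lem:rare}. By \eqref{eq:agent} and \eqref{eq:team},
\[
\CC(u)\ge\CC(v)/t+\min_iu_i(\varphi).
\]
In $\CC(v)$, keep only the profiles where one agent predicts above $\half$ and the others predict $a_t$. Since $v_j(\{a_t\})=1-O(t)$, this gives
\[
\CC(v)/t\ge\sum_i\lambda_i^{a_t}\,w_i(h_+/r)-O(t).
\]
As $u_i\to w_i$ in total variation, we obtain \eqref{eq:key1}.

\emph{Step 3: the same weights serve both labels.}
The strategy $p\mapsto1-\CC(1-p_1,\dots,1-p_n)$ is also reliable. Applying Steps 1 and 2 to it gives \eqref{eq:key2} with a nonnegative vector $\lambda'$ satisfying $\sum_i\lambda'_i\ge1$. Add the two inequalities with $w_i=\delta_{p_i}$. Let $p_i\to\half$, from above if $\lambda_i\ge\lambda_i'$ and from below otherwise. The result is $\sum_i\max\{\lambda_i,\lambda_i'\}\le1$. Hence $\lambda=\lambda'$ and $\sum_i\lambda_i=1$.
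\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
In \eqref{eq:team}, apply \eqref{eq:key2} to $u$ and \eqref{eq:key1} to $v$. We have $\mu u_i(\psi)=\beta_i$ and $(1-\mu)v_i(\varphi)=\gamma_i$. Since there are no ties, $\mu u_i(h_-)+(1-\mu)v_i(h_+)=\err_i$. Therefore
\[
\err_\CC\ge\sum_i\lambda_i(\err_i-\beta_i-\gamma_i)+\min_i\beta_i+\min_i\gamma_i=L_\lambda(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(i)]
Choose $k$ with $\lambda_k>0$, and apply Proposition~\ref{prop:key} to point masses. If $p_k>\half$, then $\CC(p)\ge\lambda_k/r(p_k)>0$, so $\CC(p)=1$. If $p_k<\half$, then $1-\CC(p)\ge\lambda_kr(p_k)>0$, so $\CC(p)=0$.
\end{proof}

The next lemma identifies the laws on which a reliable strategy has no room to depart from random deferral.

\begin{lemma}\label{lem:vanish}
Let $\CC$ and $\lambda$ be as in Proposition~\ref{prop:key}, and put $D(p)=\CC(p)-\sum_i\lambda_ih_+(p_i)$. Let $w_1,\dots,w_n$ be finitely supported laws on $I$. If the numbers $w_i(\varphi)$ are all equal, or the numbers $w_i(\psi)$ are all equal, then $D(w)=0$.
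\end{lemma}

\begin{proof}
On $I$ we have $h_++h_-=1$, so Proposition~\ref{prop:key} reads
\[
\min_iw_i(\varphi)-\sum_i\lambda_iw_i(\varphi)\ \le\ D(w)\ \le\ \sum_i\lambda_iw_i(\psi)-\min_iw_i(\psi).
\]
In particular $D(\bar w,\dots,\bar w)=0$ for $\bar w=\frac1n\sum_iw_i$. This quantity is the average of $D(w_{j_1},\dots,w_{j_n})$ over $(j_1,\dots,j_n)\in[n]^n$. Under the first hypothesis all these terms are nonnegative, and under the second all are nonpositive. In either case they all vanish, and $D(w)$ is one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(ii)]
By Lemma~\ref{lem:vanish}, $D=0$ when the two predictions lie on the same side of $\half$. Take $a,b\in(0,\half)$ and distinct $p,q\in(\half,1)$, and let $c=\varphi(p)/\varphi(q)\ne1$. For small $s>0$, the laws $(1-s)\delta_a+s\delta_p$ and $(1-cs)\delta_b+cs\delta_q$ give $\varphi$ the same mean. Hence
\[
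s(1-cs)\,D(p,b)+cs(1-s)\,D(a,q)=0 .
\]
Comparing coefficients gives $D(p,b)+cD(a,q)=0$ and $D(p,b)+D(a,q)=0$. Both values are therefore zero, and $D=0$ on $I^2$.
\end{proof}

\subsection{Reaching the Limit}\label{sec:upper}

Fix $g$ and a strictly positive probability vector $\lambda$ on $[g]$, with smallest entry $\lambda_*$. Arrange $gN$ agents in $g$ groups of size $N$. Implied constants below depend only on $g$ and $\lambda$, and $N$ is assumed large in terms of these. (For smaller $N$, any deferral will do.) Set
\[
M=\lfloor\sqrt N\rfloor,\qquad \tau=N^{-1/10},\qquad \eta=\frac{g}{M\tau^2}=O(N^{-3/10}),\qquad \kappa=1-2\tau .
\]
Divide the agents into four disjoint panels. The \emph{test panel}, the \emph{$\varphi$-panel} and the \emph{$\psi$-panel} each contain $M$ agents from every group. The \emph{main panel} contains the other $N-3M$ agents of every group. The \emph{range} of a list is its maximum minus its minimum.

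\begin{definition}
A \textbf{test} is a pair of $\{0,1\}$-valued Borel functions $T_0,T_1$ of the test panel's predictions. It is \textbf{valid} if $T_0(u)+T_1(v)\le1+\tau$ in every independent setting with $0<\mu<1$. A sequence of tests is \textbf{consistent} for $S$ if, in $S^N$, we have $T_1(u),T_0(v)\to1$ and $T_0(u),T_1(v)\to0$.
\end{definition}

We read $T_y=1$ as a guess that $Y=y$. Validity says that the guess is never much worse than chance. The heart of the construction turns such a guess into an exactly reliable strategy.

\begin{proposition}\label{prop:build}
Given a sequence of valid tests, there are reliable strategies $\CC_N$ with the following property. If $S$ is regular, its agents' errors are not all equal, and the tests are consistent for $S$, then $\err_{\CC_N}(S^N)\to L_\lambda(S)$.
\end{proposition}

Give each agent $i$ in group $j$ the weight $\omega_i=\lambda_j/N$. For $f\in\{\varphi,\psi\}$ and any tuple $w$ of $gN$ laws on $[0,1]$, define
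\[
s_f(w)=\sum_i\omega_iw_i(f)-\min_iw_i(f).
\]
By \eqref{eq:agent}, the margin of random deferral over the worst agent is
\begin{equation}\label{eq:margin}
\Delta:=\max_i\err_i-\sum_i\omega_i\err_i=\mu\,s_\varphi(u)=(1-\mu)\,s_\psi(v).
\end{equation}
In view of Lemma~\ref{lem:vanish}, we need a switch whose mean is exactly zero when $s_f(w)=0$. We get one by centering a statistic at its permutation average, the device underlying classical permutation tests \citep{lehmann}.

\begin{lemma}\label{lem:switch}
For $f\in\{\varphi,\psi\}$ there is a function $G_f$ of the $f$-panel's predictions such that:
\begin{enumerate}
\item[(a)] $-\eta\le G_f\le1$;
\item[(b)] $|G_f(w)|\le(2N/\lambda_*)\,s_f(w)$ for every $w$;
\item[(c)] if all members of group $j$ have a law $w_j$ not depending on $N$, and the numbers $w_j(f)$ are not all equal, then $G_f(w)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
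For a vector $z$ of $gM$ bits, one for each member of the panel, let $R(z)$ indicate that the $g$ group averages of $z$ have range at least $\tau$. Let $\bar R(z)$ be the average of $R$ over all permutations of the bits. Define $G_f(p)=\EE[R(z)-\bar R(z)]$, where the $z_i$ are independent bits with means $f(p_i)$.

After a uniform permutation, each group average is the mean of $M$ draws without replacement, so its variance is at most $1/(4M)$. If the range is at least $\tau$, some group average is at least $\tau/2$ from the overall average. Chebyshev's inequality gives $\bar R\le\eta$, which proves (a).

Under $w$, the bits are independent with means $w_i(f)$. Let $b=\min_iw_i(f)$. For i.i.d.\ bits of mean $b$, the mean of $R-\bar R$ is zero by exchangeability. The two bit vectors can be coupled to differ with probability at most $\sum_i(w_i(f)-b)\le Ns_f(w)/\lambda_*$. Since $|R-\bar R|\le1$, this proves (b). In (c), $\EE R\to1$ by the law of large numbers, while $\bar R\le\eta\to0$.
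\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:build}]
For $x\in[0,1]^g$ let $\sigma(x)=\sum_j\lambda_jx_j-\min_jx_j$. This function takes values in $[0,1]$, is $2$-Lipschitz in the maximum norm, and vanishes exactly on constant vectors. For $f\in\{\varphi,\psi\}$, let $\hat f\in[0,1]^g$ list the group averages of $f(p_i)$ over the main panel, and put $Z_f=\sigma(\hat f)$. Let $E$ be the event that $Z_\varphi\ge\tau$ and $Z_\psi\ge\tau$. The strategy is $\CC_N=H+D$, where
\[
H=\sum_i\omega_ih_+(p_i),\qquad D=\kappa\,G_\varphi G_\psi\,\one_E\,\big(T_1Z_\psi-T_0Z_\varphi\big).
\]

\emph{Step 1: $\CC_N$ takes values in $[0,1]$.}
Since $\varphi\le h_+\le1-\psi$ and $\kappa\le1-3M/N$, we have $H\ge\kappa Z_\varphi$ and $1-H\ge\kappa Z_\psi$. It suffices to show that $-\kappa Z_\varphi\le D\le\kappa Z_\psi$. This is immediate off $E$, and also when $G_\varphi G_\psi\in[0,1]$. In the remaining case $E$ holds and $G_\varphi G_\psi\in[-\eta,0)$, so $|D|\le\kappa\eta\le\kappa\tau\le\kappa\min\{Z_\varphi,Z_\psi\}$.

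\emph{Step 2: the stake is bounded by the margin.}
We claim that for every tuple $w$ of laws on $[0,1]$,
\begin{equation}\label{eq:stake}
-\kappa\big(T_0(w)+\tfrac\tau2\big)\,s_\varphi(w)\ \le\ D(w)\ \le\ \kappa\big(T_1(w)+\tfrac\tau2\big)\,s_\psi(w).
\end{equation}
We prove the left inequality. The right one follows by exchanging $(\varphi,T_0)$ with $(\psi,T_1)$, which negates $D$.

Write $s=s_\varphi(w)$, and let $\bar\varphi$ be the mean of $\hat\varphi$ under $w$. The number $s$ is a sum of nonnegative terms $\omega_i(w_i(\varphi)-\min_kw_k(\varphi))$. Keeping only those in the main panel shows that $(1-3M/N)\,\sigma(\bar\varphi)\le s$. Each coordinate of $\hat\varphi$ has variance $O(1/N)$, so
\begin{equation}\label{eq:Z}
\sigma(\bar\varphi)\le2s,\qquad Z_\varphi(w)\le s+O(N^{-1/2}).
\end{equation}

Suppose first that $s\le\tau/4$. Then $E$ requires $\|\hat\varphi-\bar\varphi\|_\infty\ge\tau/4$. Each coordinate averages at least $N/2$ independent variables in $[0,1]$, so Hoeffding's inequality gives $\Pr[E]\le2g\exp(-N\tau^2/16)$. The panels are independent under $w$. By Lemma~\ref{lem:switch}(b),
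\[
|D(w)|\le\kappa\,|G_\varphi(w)|\Pr[E]\le\kappa\,\frac{4gN}{\lambda_*}\exp(-N^{4/5}/16)\,s\le\kappa\,\frac\tau2\,s .
\]

Suppose instead that $s>\tau/4$. Since $G_\varphi G_\psi\in[-\eta,1]$, we have $D\ge-\kappa(T_0Z_\varphi+\eta)$ pointwise. By independence of the panels and \eqref{eq:Z},
\[
D(w)\ge-\kappa\big(T_0(w)\,s+O(N^{-3/10})\big).
\]
The last term is at most $\tau s/2$, because $\tau s/2>N^{-1/5}/8$. This proves \eqref{eq:stake}.

\emph{Step 3: reliability.}
In any independent setting, \eqref{eq:team} gives
\begin{equation}\label{eq:errD}
\err_{\CC_N}=\sum_i\omega_i\err_i-\mu D(u)+(1-\mu)D(v).
\end{equation}
By \eqref{eq:stake}, \eqref{eq:margin} and validity, the last two terms add up to at most
\[
\kappa\big(T_0(u)+T_1(v)+\tau\big)\Delta\le(1-2\tau)(1+2\tau)\Delta\le\Delta .
\]
Hence $\err_{\CC_N}\le\max_i\err_i$.

\emph{Step 4: the limit.}
Let $S$ be as in the statement, and consider $S^N$ given $Y=1$. By the law of large numbers, $Z_f$ converges in probability to $z_f:=\sigma(u_1(f),\dots,u_g(f))$. The errors are not all equal, so by \eqref{eq:agent} neither are the $u_j(\varphi)$. Thus $z_\varphi>0$ and $G_\varphi(u)\to1$. If $z_\psi>0$, then also $G_\psi(u)\to1$ and $\Pr[E]\to1$, and consistency gives $D(u)\to z_\psi$. If $z_\psi=0$, then $|D(u)|\le Z_\psi(u)+T_0(u)\to0$. In both cases,
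\[
\mu D(u)\to\mu z_\psi=\sum_j\lambda_j\beta_j-\min_j\beta_j .
\]
Symmetrically, $-(1-\mu)D(v)\to\sum_j\lambda_j\gamma_j-\min_j\gamma_j$. Substituting in \eqref{eq:errD} gives the limit $L_\lambda(S)$.
\end{proof}

It remains to supply the tests. In a regular setting, every agent's odds $r(P_i)$ have the same mean given $Y=0$, namely $\mu/(1-\mu)$. \citet{lin} use this identity to estimate the prior odds from labeled samples. We use it on a single unlabeled case: if the groups' average odds disagree, the label should be $1$.

\begin{lemma}\label{lem:tests}
\leavevmode
\begin{enumerate}
\item[(a)] There is a single sequence of valid tests that is consistent for every generic regular $S$.
\item[(b)] For each regular $S$ whose agents' errors are not all equal, there is a sequence of valid tests that is consistent for $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K=\log N$ and $J=\{p:1/K\le r(p)\le K\}$. Set $T_0=T_1=0$ unless all predictions of the test panel lie in $J$. If they do, let $T_1$ indicate that the panel's group averages of $r(p_i)$ have range at least $\tau$, and let $T_0$ indicate the same for $1/r(p_i)$.

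For validity, it suffices to show that $T_0(u)>\tau$ implies $T_1(v)\le\tau$. In this paragraph $i$ runs over the test panel. If $T_0(u)>\tau$, then $\prod_iu_i(J)>\tau$, so
\[
\sum_i\big(1-u_i(J)\big)\le\log(1/\tau)\le K .
\]
Put $\rho=\mu/(1-\mu)$, and let $\tilde r$ equal $r$ on $J$ and $0$ elsewhere. By \eqref{eq:cal}, $v_i(\tilde r)=\rho\,u_i(J)$. Some $i$ has $u_i(J)\ge\half$, and $\tilde r\le K$, so $\rho\le2K$. Under $v$, the group averages of $\tilde r$ therefore have means in $[\rho-2K^2/M,\rho]$, an interval of length at most $\tau/2$. For $T_1$ to equal $1$, one of these averages must be at least $\tau/4$ from its mean. By Chebyshev's inequality,
\[
T_1(v)\le\frac{16gK^2}{M\tau^2}=O(N^{-3/10}\log^2N)\le\tau .
\]

For consistency, fix a generic regular $S$. All of its predictions eventually lie in $J$. Given $Y=0$, the group averages of $r$ have the common mean $\rho$, so $T_1(v)\to0$ by Chebyshev's inequality. Given $Y=1$, their means are fixed and not all equal, so $T_1(u)\to1$. The argument for $T_0$ is symmetric.

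(b) Let $\mu_S$ be the base rate of $S$. Since the errors differ, some $P_j$ is not constant, and \eqref{eq:cal} gives $\EE[P_j\mid Y=0]<\mu_S<\EE[P_j\mid Y=1]$. Let $T_1$ indicate that the average prediction of group $j$ on the test panel exceeds the fixed number $\mu_S$, and let $T_0=1-T_1$. These tests are consistent by the law of large numbers. Since $T_1$ is nondecreasing in each prediction, \eqref{eq:dom} gives $T_1(v)\le T_1(u)$ in every independent setting. Hence $T_0(u)+T_1(v)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Part (ii) follows from Proposition~\ref{prop:build} and Lemma~\ref{lem:tests}(a).

For (iii), applying part (i) to $S^N$ gives $\opt_N(S)\ge\min_j\alpha_j+\min_j\beta_j+\min_j\gamma_j$. If the errors are not all equal, Proposition~\ref{prop:build} and Lemma~\ref{lem:tests}(b) give $\limsup_N\opt_N(S)\le L_\lambda(S)$ for every strictly positive $\lambda$. Now let $\lambda$ concentrate on a minimizer of $\alpha_j$. If all errors equal $e$, then by \eqref{eq:agent} the $u_i(\varphi)$ are all equal, and so are the $v_i(\psi)$. By Lemma~\ref{lem:vanish} and \eqref{eq:team}, every reliable strategy has the same error in $S^N$ as a random deferral, namely $e$.
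\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The function $x^2/(1-x)$ is convex and increasing on $[0,1)$. By Jensen's inequality, $\alpha_i\ge e^2/(1-e)$ for every $i$, so Theorem~\ref{thm:main}(i) gives the lower bound. For the upper bound, let $\mu=\half$, and let agent $j\in\{1,2\}$ predict $e_j$ or $1-e_j$ with equal probability, where $e_1=e<e_2<\half$. The parts of their errors are given by \eqref{eq:symmetric}. By Theorem~\ref{thm:main}(iii),
\[
\lim_N\opt_N(S)\le\frac{e^2}{1-e}+\frac{e_2(1-2e_2)}{1-e_2},
\]
and the last term vanishes as $e_2\to\half$. Finally, with $x=1-e$, the gain $e-e^2/(1-e)$ equals $3-2x-1/x$. Its maximum is $3-2\sqrt2$, attained at $x=1/\sqrt2$.
\end{proof}

\subsection{Seven Agents}

\begin{proof}[Proof of Theorem~\ref{thm:small}(iii)]
Abbreviate $\varphi_i=\varphi(p_i)$ and $\psi_i=\psi(p_i)$. Let $\lambda=\frac1{20}(1,1,1,1,8,8,0)$, and define
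\[
\CC=\sum_i\lambda_ih_+(p_i)+\tfrac25\,\Pi,\qquad
\Pi=(\varphi_1-\varphi_2)(\psi_3-\psi_4)\,\varphi_5\,\psi_6\,(1-\varphi_7-\psi_7).
\]
If $\Pi\ne0$, then $p_5>\half>p_6$, so the sum lies in $[\frac25,\frac35]$. Since $|\Pi|\le1$, the values of $\CC$ lie in $[0,1]$.

\emph{Reliability.}
In an independent setting, put $d_i=\max_k\err_k-\err_i$, $x_i=u_i(\varphi)$ and $b=\min_ix_i$. By \eqref{eq:agent}, $\mu(x_i-b)=d_i$. The mean $\Pi(u)$ is the product of the means of its five factors. Since $\varphi+\psi\le1$, the second, fourth and fifth of these are at most $1-b$ in absolute value. Using $b(1-b)^3\le\frac{27}{256}<\frac18$, we get
\[
|\Pi(u)|\le|x_1-x_2|\,x_5\,(1-b)^3\le(x_5-b)+\tfrac18|x_1-x_2| .
\]
Thus $\mu|\Pi(u)|\le d_5+\frac18(d_1+d_2)$. The same argument with $\varphi$ and $\psi$ exchanged gives $(1-\mu)|\Pi(v)|\le d_6+\frac18(d_3+d_4)$. Multiplying by $\frac25$ and adding,
\[
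\err_\CC\le\sum_i\lambda_i\err_i+\sum_i\lambda_id_i=\max_i\err_i .
\]

\emph{Complementarity.}
Take finitely supported laws $w_i$ on $I$, and use the regular setting of Lemma~\ref{lem:rare}. There $v_i(\varphi)=O(t)$, so $\Pi(v)=O(t^2)$. By \eqref{eq:agent} and \eqref{eq:team}, as $t\to0$,
\begin{equation}\label{eq:seven}
\frac{\min_i\err_i-\err_\CC}{\mu}\ \to\ \sum_i\lambda_iw_i(\varphi)-\max_iw_i(\varphi)+\tfrac25\,\Pi(w).
\end{equation}
Evaluate the right side at
\[
w_1=w_4=w_5=\tfrac13\delta_1+\tfrac23\delta_{1/2},\qquad w_3=w_6=\tfrac13\delta_1+\tfrac23\delta_0,\qquad w_2=w_7=\delta_{1/2}.
\]
Its value is $-\frac1{60}+\frac25\cdot\frac4{81}=\frac1{324}$. By continuity of $\varphi$ and $\psi$, it stays positive when the atoms are moved slightly into $I$. For those laws and small $t$, \eqref{eq:seven} gives $\err_\CC<\min_i\err_i$.
\end{proof}

\section{Conclusion}

For independent calibrated agents, a promise never to fall below the worst agent is compatible with beating the best one, provided that the strategy can randomize. The promise has an exact price. Where an unconstrained large team could make its error vanish, a reliable team can at best combine its members' lowest rates of tentative mistakes, firm false negatives and firm false positives. This reduces an error of $e$ to no less than $e^2/(1-e)$.

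\paragraph{Open Problems.}
The smallest team for which a reliable strategy achieves complementarity in a regular setting has between three and seven members, and we do not know the exact number. We have not tried to optimize the rate of convergence in Theorem~\ref{thm:main}, which determines whether the gains matter for teams of realistic size. Finally, the lower bound uses base rates near $0$ and $1$. It would be interesting to know how the optimal error falls when reliability is required only for base rates in $[\delta,1-\delta]$.

\end{document}
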